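# Least-squares identification of switched linear systems with unstable modes: the worst-case effect of the window length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Mazhar and De Schutter studied least-squares (LS) identification of switched linear systems whose switches and unstable steps are limited in each window of length $h$. Their error bound grows like $\sqrt h$. We determine how much of this growth is real. Let $n$ be the state dimension, $T$ the number of samples of a mode, $N$ the data length, and $\rho\le1$ the decay rate guaranteed by the switching constraint. If the noise is sub-Gaussian, $T\gtrsim nh$ and $\min\{N,1/(1-\rho)\}\le2^h$, then at fixed confidence the squared LS error is at most of order

$$
\frac nT\left(1+\frac{h}{\ln\big(2+(1-\rho)^2T/(nh)\big)}\right).
$$

For mode growth rates $1/2$ and $2$, $\rho\ge2^{-1/2}$ and any fixed average dwell time, one six-mode system with Gaussian noise in each dimension $n\ge4$ attains this order for every $T\ge nh$, under suitable switching. In this class, the factor $\sqrt h$ can therefore be improved by at most the square root of a logarithm. Removing it takes exponentially many samples when $\rho<1$ and is impossible when $\rho=1$.

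## I. INTRODUCTION

When the states and the switching signal of a switched linear system are recorded, each mode can be estimated by a separate LS regression. For a single stable mode, the finite-sample behavior of LS is well understood [2]–[5]. Guarantees are also available for i.i.d. or Markovian switching [6]–[9], and set-membership estimation handles unstable modes when the noise is bounded [10].

For LS under deterministic switching, the reference result is that of Shi, Mazhar and De Schutter [1]. They allow unstable modes and impose an average dwell time constraint on windows of length $h$. The Gramian can then be exponentially large in $h$, which leads to an error bound of order $\sqrt{n(h+\ln(nN))/T}$. On this basis they recommend keeping $h$ small. An upper bound alone does not justify this advice, since large states usually help identification and the factor $\sqrt h$ could be an artifact of the proof.

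To our knowledge, existing results do not decide this question. The bounds without a logarithm of the Gramian in [4] concern one stable mode, and the analogue of their sample size requirement is exponential in $h$ here. The examples in [11]–[13] show that adaptivity can damage LS and self-normalized bounds, but they design the regressors freely. In our problem, the regressor is the entire state of a system with finitely many modes, and every coordinate receives noise at every step. The closest negative result is the inconsistency of LS for time-invariant systems with a repeated explosive eigenvalue [14], [3]. It concerns systems that are not stable, and it gives no rate for $T$ larger than the duration of the explosion.

This work answers the question with matching bounds. Its contributions are:

- **A lower bound for LS** of the order displayed in the abstract, for $n\ge4$, Gaussian noise, growth rates $1/2$ and $2$, $\rho\ge2^{-1/2}$ and fixed average dwell time (Theorem V.1). In particular, the order $\sqrt{nh/T}$ is attained whenever $nh\le T\le nh/(1-\rho)^2$.
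- **An improved upper bound** for every asymptotically stable class with $\rho<1$, valid once $T\gtrsim nh/(1-\rho)^2$ (Theorem IV.1). Together, the bounds give the worst-case LS error jointly in $n$, $T$, $h$ and $\rho$ (Corollary V.1).

The example also shows that the preliminary bound [1, Theorem III.1] needs a correction (Remark V.1).

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The letter $c$ denotes positive absolute constants. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that are absolute unless stated otherwise. We set $1/0=\infty$.

## II. PROBLEM FORMULATION

We study the system

$$
x_{t+1}=A_{w_t}x_t+e_t,\qquad x_0=0, \tag{1}
$$

with $x_t\in\mathbb R^n$, finitely many modes, and a deterministic switching signal $w$. The vectors $e_t$ are independent, with $\mathbb E\,e_te_t^\top=I$ and $\mathbb E\exp(v^\top e_t)\le\exp(\|v\|^2/2)$ for all $v$. Their concatenation up to time $N-1$ is denoted by $\mathbf e$. Put $\Phi_{t,s}=A_{w_{t-1}}\cdots A_{w_s}$ and $\Phi_{t,t}=I$. The Gramian is

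$$
\Gamma_t=\mathbb E\,x_tx_t^\top=\sum_{s=1}^t\Phi_{t,s}\Phi_{t,s}^\top .
$$

Fix a mode $i$. Let $\mathcal T_i=\{1\le t<N:w_t=i\}$, $T=|\mathcal T_i|$ and $N_i=\max\mathcal T_i$. Let $\mathbf X$ and $\mathbf E$ be the $T\times n$ matrices with rows $x_t^\top$ and $e_t^\top$, $t\in\mathcal T_i$. A sequence $z_t$ defines $\mathbf Z$ in the same way. With $X=\mathbf X^\top\mathbf X$ and $S=\mathbf E^\top\mathbf X$, the LS estimator $\hat A_i=(\sum_{t\in\mathcal T_i}x_{t+1}x_t^\top)X^\dagger$ satisfies

$$
(\hat A_i-A_i)X=S. \tag{2}
$$

As in [1], fix $0<\lambda_1<1\le\lambda_2$ and $C\ge1$ such that, for all $k\ge1$, the Schur stable modes satisfy $\|A_j^k\|\le C\lambda_1^k$ and the other (unstable) modes satisfy $\|A_j^k\|\le C\lambda_2^k$. A switch occurs at time $t\ge1$ if $w_t\ne w_{t-1}$.

**Definition II.1.** Fix integers $h\ge1$, $0\le\bar K^+\le h$ and $N_0\ge0$, and an average dwell time $\tau_{\mathrm a}>0$. A window $[(j-1)h,jh)$ is *admissible* if it contains at most $\bar K^+$ unstable steps and at most $\bar N_w=N_0+h/\tau_{\mathrm a}$ switches. A signal is admissible if all its windows are. The *decay rate* $\rho$ is defined by

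$$
\rho^h=C^{\bar N_w}\lambda_2^{\bar K^+}\lambda_1^{h-\bar K^+}. \tag{3}
$$

This is the class of [1, Definition V.1], written in terms of the integer $\bar K^+$ used there. The hypotheses of [1, Theorem V.1] imply $\rho\le1$, which we assume throughout. Our goal is to find the largest LS error over admissible signals. It will be expressed through

$$
\Lambda=\ln\Big(2+\frac{(1-\rho)^2T}{nh}\Big).
$$

## III. PRELIMINARY ERROR BOUND

We use the following standard facts [16], [17]. The unit sphere of $\mathbb R^n$ has a $1/4$-net with at most $9^n$ points. The maximum over the sphere of $\|Mv\|$, or of $|v^\top Mv|$, is at most twice its maximum over this net. For a standard Gaussian vector $g$ and $x>0$,

$$
\mathbb P\big(\|Fg\|>\|F\|_F+x\|F\|\big)\le\exp(-x^2/2), \tag{4}
$$

$$
\mathbb P\big(|g^\top Mg-\operatorname{tr}M|>x\big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{\|M\|_F^2},\frac{x}{\|M\|}\Big\}\Big). \tag{5}
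$$

For deterministic $H$ with $\|H\|<1$, introducing an independent $g$ gives

$$
\mathbb E\exp\big(\tfrac12\|H\mathbf e\|^2\big)=\mathbb E\exp(g^\top H\mathbf e)\le\mathbb E\exp\big(\tfrac12\|H^\top g\|^2\big)=\det(I-HH^\top)^{-1/2}. \tag{6}
$$

The next lemma is [15, Theorem 1] combined with a net, as in [3].

**Lemma III.1.** Let each $z_t\in\mathbb R^n$ be a function of $e_0,\dots,e_{t-1}$, and let $V\succ0$ be deterministic. For any deterministic set of sampling times, with probability at least $1-\delta$,

$$
\|\mathbf E^\top\mathbf Z(V+\mathbf Z^\top\mathbf Z)^{-1/2}\|^2\le4\ln\det(I+V^{-1}\mathbf Z^\top\mathbf Z)+8\ln(9^n/\delta).
$$

We also need covariance concentration of the kind used in [4]. Since the coordinates of $e_t$ may be dependent, we include a proof, which follows the decoupling argument of [17].

**Lemma III.2.** For $t\in\mathcal T_i$, let $z_t=\sum_{s<t}K_{t,s}e_s$, where the $K_{t,s}$ are deterministic, $K_{t,t-1}=I$, $\|K_{t,s}\|\le\alpha_{t-s}$ and $\sum_j\alpha_j\le\kappa$. Then $\mathbf Zv=F_v\mathbf e$ with $\|F_v\|\le\kappa\|v\|$, and $G=\mathbb E\,\mathbf Z^\top\mathbf Z\succeq TI$. With probability at least $1-4\cdot9^n\exp(-cT/\kappa^2)$,

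$$
G/2\preceq\mathbf Z^\top\mathbf Z\preceq3G/2 .
$$

*Proof.* The bound on $\|F_v\|$ is Young's convolution inequality, and $K_{t,t-1}=I$ gives $G\succeq TI$.

Fix $v$ with $v^\top Gv=1$. Write $F=F_v$ and $\sigma=\kappa^2/T$, and let $F_s$ be the block of columns that multiplies $e_s$. Then $\|F\|_F=1$, $\|F\|^2\le\sigma$ and $\|F_s\|_F^2\le\sigma$. Decompose

$$
\|F\mathbf e\|^2=\sum_s\|F_se_s\|^2+Y.
$$

The summands are independent, with mean $\|F_s\|_F^2$ and sub-exponential norm $\lesssim\|F_s\|_F^2$. By Bernstein's inequality, their sum is within $1/8$ of $1$ except with probability $2\exp(-c/\sigma)$.

Let $M=F^\top F$, so that $\|M\|\le\sigma$ and $\|M\|_F^2\le\sigma$. The cross term $Y$ is the average of $4\mathbf e_{\mathcal I}^\top M_{\mathcal I,\mathcal I^c}\mathbf e_{\mathcal I^c}$ over all sets $\mathcal I$ of times. Apply Jensen's inequality, integrate over $\mathbf e_{\mathcal I}$, and use (6). This yields

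$$
\mathbb E\exp(\eta Y)\le\exp(16\eta^2\sigma)\qquad\text{for }|\eta|\le1/(6\sigma).
$$

Taking $\eta=\pm1/(256\sigma)$ gives $\mathbb P(|Y|>1/8)\le2\exp(-c/\sigma)$. A net for the unit vector $G^{1/2}v$ completes the proof. ∎

These lemmas give the usual bound in terms of the logarithm of the Gramian. The argument is that of [3], [1].

**Proposition III.1.** Let $\delta\in(0,1/2]$ and $\bar\Gamma=\max_{t\in\mathcal T_i}\|\Gamma_t\|$. If $T\gtrsim n\ln(\bar\Gamma/\delta)$ with a sufficiently large constant, then with probability at least $1-\delta$,

$$
\|\hat A_i-A_i\|^2\lesssim n\ln(\bar\Gamma/\delta)/T .
$$

*Proof.* Write $x_t=\bar x_t+e_{t-1}$ and $\bar X=\sum_{t\in\mathcal T_i}\bar x_t\bar x_t^\top$. Markov's inequality bounds $\operatorname{tr}X$ and $\operatorname{tr}\bar X$ by $5nT\bar\Gamma/\delta$, each with failure probability at most $\delta/5$. Apply Lemma III.1 twice with $V=TI$, and Lemma III.2 with $z_t=e_{t-1}$. With probability at least $1-\delta$, and for some $R^2\asymp n\ln(\bar\Gamma/\delta)$,

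$$
\|S(X+TI)^{-1/2}\|\le R,\qquad
\Big\|\sum_{t\in\mathcal T_i}e_{t-1}\bar x_t^\top(\bar X+TI)^{-1/2}\Big\|\le R,\qquad
\sum_{t\in\mathcal T_i}e_{t-1}e_{t-1}^\top\succeq\frac T2I .
$$

For a unit vector $v$, put $b^2=v^\top\bar Xv$. If $T\ge100R^2$, then

$$
v^\top Xv\ge b^2-2R\sqrt{b^2+T}+T/2\ge T/2-R^2-2R\sqrt T\ge T/4 .
$$

Hence $\|SX^{-1}\|^2\le20R^2/T$. ∎

## IV. IMPROVED ERROR BOUND WITH AVERAGE DWELL TIME

In this section, hidden constants may depend on $C$ and $\lambda_1$. Put $\theta=1/\lambda_1$. We assign a level to each time, in such a way that noise is strongly amplified only when it travels to a much higher level.

**Lemma IV.1.** For every admissible signal there are numbers $\phi_t\in[0,2h]$ with $\phi_{t+1}\ge\phi_t-1$ and

$$
\|\Phi_{t,s}\|\le C\rho^{t-s}\theta^{\phi_t-\phi_s}\qquad(t\ge s). \tag{7}
$$

*Proof.* Let $\mu_t$ be $\lambda_1$ at stable steps and $\lambda_2$ at unstable steps, multiplied by $C$ if a switch occurs at time $t$. Put $\psi_t=\log_\theta(\mu_t/\rho)\ge-1$. Splitting $[s,t)$ into runs of a single mode gives

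$$
\|\Phi_{t,s}\|\le C\rho^{t-s}\theta^{\psi_s+\dots+\psi_{t-1}}.
$$

Define $\phi_t=\max_{0\le s\le t}\sum_{u=s}^{t-1}\psi_u\ge0$. Then $\phi_{t+1}\ge\phi_t+\psi_t$, which proves (7) and $\phi_{t+1}\ge\phi_t-1$.

By (3), the sum of $\psi$ over a window is at most $0$. Since $\psi\ge-1$, its sum over part of a window is at most $h$. Every interval consists of full windows and at most two partial ones, so $\phi_t\le2h$. ∎

We now group the samples by level. The proof below shows that each group costs at most $n$ degrees of freedom, however large its states are.

**Theorem IV.1.** Let $\rho<1$, $\delta\in(0,1/2]$, $\nu=n+\ln(1/\delta)$ and $Q=(1-\rho)^2T/(\nu h)$. There is $Q_0\ge2$, depending only on $C$ and $\lambda_1$, with the following property. For every admissible signal and every $N$, if $Q\ge Q_0$, then with probability at least $1-\delta$,

$$
\|\hat A_i-A_i\|^2\lesssim\frac\nu T\Big(1+\frac h{\ln Q}\Big).
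$$

*Proof.* **Step 1: decomposition.** Let $\ell=\frac14\log_\theta Q$, which is at least $1$ if $Q_0$ is large. Partition $\mathcal T_i$ into the groups

$$
\mathcal C_b=\{t\in\mathcal T_i:\lfloor\phi_t/\ell\rfloor=b\}.
$$

The number $B$ of nonempty groups satisfies $B\le1+2h/\ell\le3h$. Put $\mathcal J_b=\mathcal C_b\cup(\mathcal C_b-1)$, and for $t\in\mathcal C_b$ define

$$
z_t=\sum_{s\in\mathcal J_b,\ s<t}\Phi_{t,s+1}e_s .
$$

In each term, either $s+1$ or $s$ belongs to $\mathcal C_b$. Thus $\phi_t-\phi_{s+1}\le\ell+1$, and (7) gives $\|\Phi_{t,s+1}\|\le C\theta^{\ell+1}\rho^{t-s-1}$. Lemma III.2 therefore applies with $\kappa=C\theta^{\ell+1}/(1-\rho)$, and

$$
\kappa^2B\nu/T\le3C^2\theta^2Q^{-1/2}. \tag{8}
$$

**Step 2: projections.** Let $P_b$ be the orthogonal projection of $\mathbb R^{\mathcal C_b}$ onto the column space of $\mathbf X_b-\mathbf Z_b$, where the subscript selects the rows in $\mathcal C_b$. Let $P=\bigoplus_bP_b$. Then

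$$
(I-P)\mathbf X=(I-P)\mathbf Z. \tag{9}
$$

The projection $P_b$ has rank at most $n$ and depends only on the noise outside $\mathcal J_b$. The matrices $\mathbf Z_b$ and $\mathbf E_b$ depend only on the noise inside $\mathcal J_b$. Conditioning on $P_b$ and using (6), we get for every unit vector $v$

$$
\mathbb E\exp\big(\|P_b\mathbf Z_bv\|^2/(4\kappa^2)\big)\le2^{n/2}.
$$

By convexity, $\mathbb E\exp(\|P\mathbf Zv\|^2/(4B\kappa^2))\le2^{n/2}$. This step needs no independence between groups. The same argument applies to $\mathbf E$, with $1$ in place of $\kappa$. By Markov's inequality and a net, with probability at least $1-\delta/2$,

$$
\|P\mathbf E\|^2\lesssim B\nu,\qquad\|P\mathbf Z\|^2\lesssim\kappa^2B\nu .
$$

For large $Q_0$, (8) then gives $\|P\mathbf Z\|^2\le T/4$.

**Step 3: the error.** Let $G=\mathbb E\,\mathbf Z^\top\mathbf Z\succeq TI$. Use Lemma III.2 together with (8), and Lemma III.1 with $V=G$. For large $Q_0$, with probability at least $1-\delta/2$,

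$$
G/2\preceq\mathbf Z^\top\mathbf Z\preceq3G/2,\qquad\|\mathbf E^\top\mathbf ZG^{-1/2}\|^2\lesssim\nu .
$$

On the intersection of the two events, (9) gives

$$
X\succeq\mathbf Z^\top(I-P)\mathbf Z\succeq G/2-TI/4\succeq G/4\succeq TI/4 .
$$

It also gives $S=(P\mathbf E)^\top\mathbf X+\mathbf E^\top\mathbf Z-(P\mathbf E)^\top P\mathbf Z$. Since $\|\mathbf XX^{-1/2}\|=1$ and $\|P\mathbf ZX^{-1/2}\|\le1$,

$$
\|SX^{-1/2}\|\le2\|P\mathbf E\|+2\|\mathbf E^\top\mathbf ZG^{-1/2}\|\lesssim\sqrt{B\nu}.
$$

Therefore $\|SX^{-1}\|^2\lesssim B\nu/T$. The claim follows from $B\le1+2h/\ell$. ∎

**Corollary IV.1.** Suppose that $\min\{N,1/(1-\rho)\}\le2^h$, and that $T\gtrsim nh$ with a sufficiently large constant. For every admissible signal, with probability at least $0.9$,

$$
\|\hat A_i-A_i\|^2\lesssim\frac nT\Big(1+\frac h\Lambda\Big). \tag{10}
$$

*Proof.* Take $\delta=0.1$. If $Q\ge Q_0$, then $\ln Q\asymp\Lambda$ and Theorem IV.1 applies. Otherwise $\Lambda\lesssim1$. By (7), $\bar\Gamma\le C^2\theta^{4h}\min\{N,1/(1-\rho)\}$, so Proposition III.1 bounds the squared error by a multiple of $nh/T$. ∎

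The gain over $nh/T$ is only logarithmic. The next section shows that no larger gain is possible in general.

## V. LOWER BOUND WITH AVERAGE DWELL TIME

In this section we assume

$$
n\ge4,\quad C=1,\quad\lambda_1=\tfrac12,\quad\lambda_2=2,\quad\tfrac h4\le\bar K^+\le\tfrac h2,\quad\tau_{\mathrm a}\ge1, \tag{11}
$$

with $N_0\ge0$ arbitrary. Then $\rho=2^{-\gamma}$, where $\gamma=1-2\bar K^+/h\in[0,1/2]$. By concavity, $\gamma\le2(1-\rho)$.

Let $d=\lfloor n/2\rfloor$ and $m=d-1$, so that $n/5\le m\le n/2$. Split $\mathbb R^n=\mathbb R^d\times\mathbb R^{n-d}$ and let $J=[I_d\ \ 0]\in\mathbb R^{d\times(n-d)}$. Our system has standard Gaussian noise and the modes

$$
A_1=\tfrac12I,\quad A_2=2I,\quad
A_3=\begin{bmatrix}I&0\\0&2I\end{bmatrix},\quad
A_4=\sqrt2\begin{bmatrix}I&J\\0&0\end{bmatrix},\quad
A_5=-\tfrac12I,\quad A_6=-2I. \tag{12}
$$

Modes 1 and 5 have norm $1/2$. The others are unstable and have norm $2$. The first two modes are those of the numerical example in [1], and the mode to be identified is $i=1$.

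The source of the error is the one found in [14]: after its dominant trend is removed, an explosive state is a function of present and future noise, so it is correlated with the regression noise. We produce this effect within the switching constraint, tune its strength to $T$, and repeat it $m$ times.

### A. The switching signal

We write mode sequences as words, read from left to right. For integers $k,L\ge1$ and $\ell\ge0$, let

$$
W=\big[\mathsf4\,(\mathsf1\mathsf2)^k\,\mathsf3^\ell\big]^L,\qquad\kappa=k2^\ell .
$$

Each of the $L$ repetitions is called a *round*. A round takes $k$ samples of mode 1 and then amplifies their noise in the second block by $2^\ell$. The next round begins by moving this noise into the first block.

The word $W$ need not be admissible. To repair it, we insert words $\mathsf6^a\mathsf5^a$, called *bridges*. The matrix product along a bridge is $I$. When a bridge crosses a window boundary, it supplies the later window with stable steps.

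**Lemma V.1.** Suppose that

$$
\gamma k\le1,\qquad168\,\tau_{\mathrm a}L(\ell+1)\le h. \tag{13}
$$

Then there is a sequence of admissible windows, called an *episode*, of total length at most $2h+16\tau_{\mathrm a}Lk$, with the following form. It consists of $W$, preceded and followed by runs of mode 5, with at most one bridge between any two consecutive letters of $W$.

*Proof.* Let $\operatorname{ex}(\cdot)$ be the number of unstable letters of a word minus the number of its stable letters. A window has at most $\bar K^+$ unstable steps exactly when its excess is at most $-\gamma h$. Every prefix of $W$ has excess in $[0,L(\ell+1)]$.

Let $p=\lfloor h/(4\tau_{\mathrm a})\rfloor\ge h/(8\tau_{\mathrm a})$. Cut $W$ into pieces $W_1,\dots,W_D$ of length $p$, with the last possibly shorter. Then

$$
(D-1)h\le8\tau_{\mathrm a}L(2k+\ell+1). \tag{14}
$$

Set $b_0=\lfloor h/4\rfloor\ge h/8$ and $b_j=b_{j-1}-\gamma h-\operatorname{ex}(W_j)$ for $1\le j<D$. By (13) and (14),

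$$
(D-1)\gamma h+L(\ell+1)\le21\tau_{\mathrm a}L(\ell+1)\le h/8 .
$$

Hence $0\le b_j\le h/4$. For $j<D$, let window $j$ be

$$
\mathsf5^{b_{j-1}}\,W_j\,\mathsf6^{b_j+f_j}\,\mathsf5^{f_j},\qquad2f_j=h-b_{j-1}-b_j-|W_j|\ge0 .
$$

The number $f_j$ is an integer, because $\gamma h\equiv h$ and $\operatorname{ex}(W_j)\equiv|W_j|$ modulo 2. This window has length $h$ and excess $-\gamma h$.

Let window $D$ be $\mathsf5^{b_{D-1}}W_D$, completed with mode 5. It has at most $h/4\le\bar K^+$ unstable steps. Every window has at most $p+3\le h/\tau_{\mathrm a}$ switches, including a possible switch at its first step. The word between $W_j$ and $W_{j+1}$ is a bridge with $a=b_j+f_j$. The length bound follows from (13) and (14). ∎

Now assume also that $T\ge nh$ and $mLk\le T/2$. The full signal has three phases:

1. Run $m$ episodes. This takes $N'\le9\tau_{\mathrm a}T$ steps and gives $mLk$ samples of mode 1.
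2. Run mode 5 for $N'$ steps.
3. Stay in mode 1, and stop recording when $|\mathcal T_1|=T$.

This signal is admissible, and $N\le20\tau_{\mathrm a}T$. All modes have norm at most 2, so $\Gamma_{N'}\preceq(4^{N'}/3)I$ and hence $\Gamma_{2N'}\preceq2I$. It follows that $\Gamma_t\preceq2I$ throughout phase 3.

### B. Decomposition of the states

For $v\in\mathbb R^d$, define $v'=(v,0)$ and $v''=(0,J^\top v)$ in $\mathbb R^n$. Both have norm $\|v\|$.

**Lemma V.2.** For the signal above, there are a deterministic orthogonal projection $\Pi$ on $\mathbb R^T$ of rank $T-m$ and a matrix $\mathbf Z$, linear in $\mathbf e$, such that $\Pi\mathbf X=\Pi\mathbf Z$ and the following hold.

(a) For every unit $a\in\mathbb R^n$, we have $\mathbf Za=F_a\mathbf e$ with $\|F_a\|\le30\kappa$ and $\|F_a\|_F^2\lesssim mL\kappa^2+T$.

(b) For every unit $v\in\mathbb R^d$, we have $\mathbb E\big[(\mathbf Ev'')^\top\mathbf Zv'\big]=-2mL\kappa$.

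*Proof.* A bridge returns its input state plus independent noise of covariance at most

$$
\Big(\sum_{j\ge1}4^{-j}+\sum_{j\ge0}4^{-j}\Big)I=\tfrac53I.
$$

Merge this noise with that of the preceding letter of $W$. An episode then evolves as if $W$ were run without interruption, with independent noise vectors of covariance at most $3I$.

Fix an episode. Let $\xi_r=[I\ \ J]x$, where $x$ is the state at the end of round $r$, or at the start of round 1 when $r=0$. Mode 4 maps the state at the start of round $r$ to $(\sqrt2\xi_{r-1},0)$ plus noise, and $A_2A_1=I$. Thus every sample $t$ in round $r$ satisfies

$$
x_t=(\sqrt2\,\xi_{r-1},0)+\omega_t,\qquad\operatorname{Cov}\omega_t\preceq15kI,
$$

where $\omega_t$ depends only on noise of round $r$ before time $t$.

After all $k$ pairs $\mathsf{12}$, the accumulated noise has covariance at most $18kI$. Since $[I\ \ J]A_3^j=[I\ \ 2^jJ]$,

$$
\xi_r=\sqrt2\,\xi_{r-1}+\eta_r,\qquad
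\operatorname{Cov}\eta_r\preceq\Big(18k(1+4^\ell)+3\sum_{j=0}^{\ell-1}(1+4^j)\Big)I\preceq38k4^\ell I .
$$

The vector $\eta_r$ depends only on noise of round $r$. For a sample $t$ in that round, the coefficient of $e_t$ in $\eta_r$ is $2[I\ \ 2^\ell J]$. Solving the recursion backward from $\xi_L$ gives

$$
x_t=2^{-(L-r)/2}(\xi_L,0)+z_t,\qquad
z_t=\omega_t-\Big(\sum_{j=r}^L2^{-(j-r)/2}\eta_j,\ 0\Big). \tag{15}
$$

In phase 3, put $z_t=x_t$. For each episode, form the vector in $\mathbb R^T$ that equals $2^{-(L-r)/2}$ at its samples in round $r$ and vanishes outside the episode. Let $\Pi$ project onto the orthogonal complement of these $m$ vectors. Then (15) gives $\Pi\mathbf X=\Pi\mathbf Z$.

To prove (a), split $F_a$ into three parts.

- The covariance of $(a^\top\omega_t)_t$ is block diagonal over rounds, with blocks of trace at most $15k^2$. This part has norm at most $\sqrt{15}\,k$.
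- The $\eta_r$ are independent. They pass through a filter of norm at most $(1-2^{-1/2})^{-1}$, and each output is repeated $k$ times. This part has norm at most $\sqrt k\,(1-2^{-1/2})^{-1}\sqrt{38k}\,2^\ell\le22\kappa$.
- In phase 3, the initial state and the later noise contribute norms at most $\sqrt{8/3}$ and $2$, respectively.

These norms sum to at most $30\kappa$. The variance of $a^\top z_t$ is $\lesssim k4^\ell$ at each of the $mLk$ episode samples and at most 2 elsewhere. This gives the Frobenius bound.

To prove (b), note that at an episode sample, $e_t$ enters $z_t$ only through $-\eta_r$. Hence

$$
\mathbb E\big[(v''^\top e_t)(v'^\top z_t)\big]=-2v^\top[I\ \ 2^\ell J]v''=-2^{\ell+1}.
$$

In phase 3 this expectation is zero. Summing over the $mLk$ episode samples proves (b). ∎

### C. The estimation error

**Theorem V.1.** Assume (11), and consider system (12) with standard Gaussian noise. For every $T\ge nh$, there are an admissible signal and a data length $N\le20\tau_{\mathrm a}T$ such that $|\mathcal T_1|=T$, $\Gamma_{N_1}\preceq2I$, and with probability at least $0.9$,

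$$
\|\hat A_1-A_1\|^2\ge c(\tau_{\mathrm a})\,\frac nT\Big(1+\frac h\Lambda\Big). \tag{16}
$$

The constant $c(\tau_{\mathrm a})>0$ depends only on $\tau_{\mathrm a}$.

*Proof.* Let $L=\lfloor\varepsilon h/\Lambda\rfloor$, where $\varepsilon\in(0,1/4]$ will depend only on $\tau_{\mathrm a}$. Let $L_0\ge30$ be a large absolute integer. Steps 1–3 treat the case $L\ge L_0$.

**Step 1: parameters.** Define

$$
\kappa_0=\sqrt{T/(mL)},\qquad k=\lfloor\min\{\kappa_0,1/\gamma\}\rfloor,\qquad\ell=\lfloor\log_2(\kappa_0/k)\rfloor .
$$

Since $T\ge nh$, $m\le n/2$ and $\Lambda\ge\ln2$, we have $\kappa_0\ge2$. Consequently,

$$
k\ge2,\qquad\gamma k\le1,\qquad\kappa_0/2<\kappa\le\kappa_0,\qquad mLk\le T/\kappa_0\le T/2 .
$$

In particular, $mL\kappa^2\asymp T$. Also $2^\ell\le2\max\{1,\gamma\kappa_0\}$. The inequalities $\gamma\le2(1-\rho)$, $m\ge n/5$ and $L\ge\varepsilon h/(2\Lambda)$ give

$$
\gamma^2\kappa_0^2\le40\Lambda\exp(\Lambda)/\varepsilon .
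$$

Thus $\ell+1\lesssim\Lambda\ln(1/\varepsilon)$, and so $L(\ell+1)\lesssim\varepsilon\ln(1/\varepsilon)h$. Choose $\varepsilon$ small enough that (13) holds, and use the signal of Section V-A.

**Step 2: concentration.** Apply (4) with $x=\sqrt{mL}$, Lemma V.2(a) and a net. Except with probability $9^n\exp(-mL/2)$,

$$
\|\mathbf Z\|^2\lesssim T. \tag{17}
$$

Consider the quadratic form $q(v)=(\mathbf Ev'')^\top\Pi\mathbf Zv'$ on $\mathbb R^d$. For a fixed unit $v$, write $\mathbf Ev''=H\mathbf e$, where $\|H\|=1$. Then $q(v)=\mathbf e^\top M\mathbf e$ with $M=H^\top\Pi F_{v'}$, and

$$
\|M\|\le30\kappa,\qquad\|M\|_F^2\lesssim mL\kappa^2 .
$$

Since $I-\Pi$ has rank $m$, Lemma V.2(b) gives

$$
\mathbb E\,q(v)=\operatorname{tr}(H^\top F_{v'})-\operatorname{tr}\big(H^\top(I-\Pi)F_{v'}\big)\le-2mL\kappa+30m\kappa\le-mL\kappa .
$$

Apply (5) with $x=mL\kappa/4$, and a net to the quadratic form $q-\mathbb Eq$. Except with probability $2\cdot9^n\exp(-cmL)$,

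$$
|q(v)|\ge mL\kappa/2\quad\text{for all unit }v\in\mathbb R^d. \tag{18}
$$

As $m\ge n/5$, the two failure probabilities sum to at most $0.1$ when $L_0$ is large.

**Step 3: removing the trends.** The condition $(I-\Pi)\mathbf Xv'=0$ imposes at most $m=d-1$ linear constraints on $v\in\mathbb R^d$. It therefore has a unit solution $v$. This solution is random, but (18) holds for all unit vectors simultaneously. For this $v$, we have $\mathbf Xv'=\Pi\mathbf Zv'$, and hence

$$
Xv'=\mathbf Z^\top\Pi\mathbf Zv',\qquad v''^\top Sv'=q(v).
$$

By (2), (17) and (18),

$$
\|\hat A_1-A_1\|\ge\frac{|q(v)|}{\|\mathbf Z\|^2}\gtrsim\frac{mL\kappa}T\gtrsim\sqrt{\frac{nL}T}.
$$

Since $L\ge\max\{1,\varepsilon h/(2\Lambda)\}$, this proves (16).

**Step 4: the case $L<L_0$.** Here $h/\Lambda\le L_0/\varepsilon$, so a squared error of order $n/T$ suffices. Take $w_t\equiv1$ and $N=T+1$. Then $\Gamma_t\preceq2I$, and the coordinates of the state are independent processes.

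Let $a$ be the first basis vector. Given the first coordinate process, the last $n-1$ entries of $Sa$ are independent $\mathcal N(0,a^\top Xa)$ variables. Since $\|Xa\|^2\le\|X\|\,a^\top Xa$, equation (2) gives $\|\hat A_1-A_1\|^2\ge\chi/\|X\|$, where $\chi$ is chi-squared with $n-1$ degrees of freedom.

With probability at least $0.95$, we have $\chi\gtrsim n$. For each unit $v$, the map $\mathbf e\mapsto\mathbf Xv$ has norm at most 2 and squared Frobenius norm at most $2T$. Thus (4), a net and $T\ge n$ give $\|X\|\lesssim T$ with probability at least $0.95$. ∎

**Corollary V.1.** Assume (11), $\rho<1$, and $T\gtrsim nh$ with a sufficiently large absolute constant. Let $\mathcal E$ be the supremum of the median of $\|\hat A_i-A_i\|$ over all systems, noise laws, admissible signals and data lengths of Section II with $|\mathcal T_i|=T$. Then

$$
\mathcal E\asymp\sqrt{\frac nT\left(1+\frac h{\ln\big(2+(1-\rho)^2T/(nh)\big)}\right)},
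$$

with constants depending only on $\tau_{\mathrm a}$. For $\rho=1$, the same holds if the supremum is restricted to $N\le2^h$ and $T\le2^h/(20\tau_{\mathrm a})$.

*Proof.* If $\rho<1$, then $\gamma\ge1/h$, so $1/(1-\rho)\le2h\le2^h$. In both cases, combine Corollary IV.1 with Theorem V.1. ∎

For $\rho<1$, the corollary describes three regimes. Up to $T\asymp nh/(1-\rho)^2$, the order $\sqrt{nh/T}$ is exact. In particular, the error can be of constant size at $T\asymp nh$, so the sample size requirement is sharp as well. Beyond $nh/(1-\rho)^2$, the worst-case error improves on this order by the factor $\sqrt\Lambda$. It reaches $\sqrt{n/T}$ only when $\Lambda\gtrsim h$, which requires $T$ to be exponential in $h$. For $\rho=1$, Theorem V.1 gives an error of order at least $\sqrt{nh/T}$ for every $T\ge nh$.

**Remark V.1.** The bound in [1, Theorem III.1] uses the Gramian $\Gamma_{N_i}$ at the last visit of the mode. The Gramian of a switched system need not be monotone in time, and that statement fails as written. Take $n=4$, $T=4h$ and $h\to\infty$ in Theorem V.1. Since $\Gamma_{N_1}\preceq2I$, the cited bound tends to zero, whereas the error stays above a positive constant with probability at least $0.9$. Using the maximum over all visits, as in Proposition III.1, repairs the statement and preserves the $\sqrt h$ conclusion of [1].

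**Remark V.2.** Theorem V.1 is a lower bound for the LS estimator and does not apply to all estimators. The proof of Proposition III.1 works for any deterministic subset of $\mathcal T_i$. For $T\gtrsim n$, LS on the phase 3 samples alone therefore has error $\lesssim\sqrt{n/T}$ at fixed confidence. In this example, adding the strongly excited samples from the episodes increases the error by a factor of order $\sqrt{1+h/\Lambda}$.

## VI. CONCLUSIONS

For the class (11), we have determined the worst-case LS error up to constants that depend only on the average dwell time. The result covers all data lengths when $\rho<1$, and data lengths up to $2^h$ when $\rho=1$. Long windows do harm LS, which supports the design advice of [1]. The factor $\sqrt h$ can be replaced by $\sqrt{1+h/\Lambda}$ and, in the worst case, by nothing of smaller order. Our lower bound does not cover $n\le3$, other growth rates, or an average dwell time that grows with $h$. We also have not determined the dependence on $N$ for marginally stable systems with $N>2^h$.
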